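# Sharp Iteration Counts at Typical Frequencies for WaveHoltz with Rough Wave Speeds in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the undiscretized WaveHoltz fixed-point iteration for the one-dimensional Helmholtz equation with impedance boundary conditions. The wave speed is bounded above and below, is constant near the endpoints, and has $s$ derivatives. We determine the number of iterations needed to halve the energy norm of the error at a typical high frequency $\omega$, for the worst wave speed and data. Its order is $\omega^2$ for $s<1/2$, $\omega^{4-4s}/\log^4\omega$ for $1/2\le s<3/4$, and $\omega$ for $3/4\le s\le1$. For the lower bound we construct a fixed wave speed in $C^s$ that needs this many iterations at *every* large frequency. The upper bound holds outside an arbitrarily small fraction of frequencies. Finally, we show that unrestarted GMRES, in exact arithmetic, needs only $\mathcal O(\omega)$ iterations at every frequency $\omega\ge1$, with no smoothness assumption.

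## 1. Introduction

We are concerned with the cost of solving the impedance problem
$$
(c^2(x)u_x)_x+\omega^2u=f(x),\quad 0<x<1,\qquad c\,\partial_nu=i\gamma\omega u\quad\text{at }x=0,1, \tag{1.1}
$$
where $\gamma>0$, by the WaveHoltz iteration [1]. Each iteration evolves the wave equation for one period and filters the result in time.

Garcia, Appelö and Runborg [8] proved that the iteration converges for every measurable wave speed that is bounded above and below and constant near the endpoints. They embed (1.1) in a larger energy conserving problem and inherit its convergence rate. At a typical frequency this rate is $1-\mathcal O(\omega^{-2})$, which means $\mathcal O(\omega^2)$ iterations. For $c=1$ they found data attaining this rate initially, but observed that convergence speeds up once the data leave the domain [8, Remark 6.1]. Rotem, Runborg and Appelö [17] later conjectured that $\mathcal O(\omega)$ iterations suffice in open domains without trapped waves. Every ray leaves an interval, so one may hope to improve the bound of [8] to $\mathcal O(\omega)$, at least for most frequencies.

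In this paper we find how far the bound can be improved. If $c$ has $s$ derivatives, in the sense of (2.1) below, the answer is
$$
\Phi_s(\omega)=\begin{cases}\omega^2,&0\le s<1/2,\\ \omega^{4-4s}/\log^4\omega,&1/2\le s<3/4,\\ \omega,&3/4\le s\le1.\end{cases} \tag{1.2}
$$
Theorem 4.5 shows that $\mathcal O(\Phi_s)$ iterations halve the error outside an arbitrarily small fraction of high frequencies. Theorem 3.3 gives a wave speed in $C^s$, independent of $\omega$, for which this order is necessary at every high frequency. For $s<3/4$, with a suitable forcing at each frequency, the slow phase lasts until the relative error is below any power of $1/\omega$ fixed in advance. Thus the rate of [8] is optimal under the hypotheses made there, and a linear count at most frequencies is guaranteed precisely when $s\ge3/4$.

The exponents have a simple explanation. A long-lived wave whose frequency is at distance $W$ from $\omega$ survives the filter for about $\omega^2/W^2$ iterations. Confining one such wave uses an amount $\log^2\omega$ of a budget $\omega^{2-2s}$ set by the smoothness of $c$. These waves can therefore be placed, but not packed more densely than, $W\sim\omega^{2s-1}\log^2\omega$ apart.

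Rough one-dimensional media have been studied mainly through estimates that hold at all frequencies. Uniform estimates are known for coefficients with about one derivative, such as bounded variation [5, 9] or Zygmund regularity [7]. The closest precedent for our examples is due to Castro and Zuazua [4], who construct Hölder coefficients that confine waves along a sparse sequence of frequencies. Related layered structures appear in [9, 15, 18]. We use the same mechanism, Bragg reflection, but must reflect near every frequency with the greatest possible smoothness.

Estimates for most frequencies in trapping geometries were obtained by Lafontaine, Spence and Wunsch [13]. Our upper bound instead uses a trace inequality, following the idea of Deift and Killip [6] and its low regularity versions [3, 12]. The parabolic neighborhood of $\omega$ that governs convergence was identified, for matrices, in [17].

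The plain iteration is attractive because it needs very little memory [16]. Theorem 5.1 shows what is gained by storing a full Krylov basis: in exact arithmetic GMRES needs $\mathcal O(\omega)$ iterations for every wave speed allowed in [8].

Section 2 describes the iteration. The examples are constructed in Section 3 and the matching upper bound is proved in Section 4. Section 5 treats GMRES, and Section 6 summarizes. Two technical proofs are given in the appendices.

## 2. The Iteration in the Energy Space

We call $c$ *admissible* if it is measurable, $0<c_{\min}\le c\le c_{\max}<\infty$, and $c$ equals constants $c_L$ and $c_R$ near $x=0$ and $x=1$. We say that $c$ has *smoothness* $s\in[0,1]$ if its extension by these constants satisfies
$$
\|c(\cdot+t)-c\|_{L^2(\mathbb R)}\le C|t|^s,\qquad |t|\le1. \tag{2.1}
$$
This holds for admissible functions in $C^s$ or $H^s$. Throughout, $C$ denotes constants independent of the frequency and the iteration number.

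Let $T=2\pi/\omega$, and let $w$ solve
$$
w_{tt}=(c^2w_x)_x-\operatorname{Re}\{fe^{-i\omega t}\},\qquad \gamma w_t+c\,\partial_nw=0\ \text{ at }x=0,1,
$$
with $(w,w_t)=(v_0,v_1)$ at $t=0$. The WaveHoltz iteration starts from zero and repeatedly applies
$$
\Pi\begin{bmatrix}v_0\\v_1\end{bmatrix}=\frac2T\int_0^T\Big(\cos\omega t-\frac14\Big)\begin{bmatrix}w\\w_t\end{bmatrix}dt. \tag{2.2}
$$
Its fixed point is $(\operatorname{Re}u,\omega\operatorname{Im}u)$. The errors satisfy $e^n=\mathcal S^ne^0$, where $\mathcal S$ is the operator (2.2) with $f=0$.

We measure errors in the energy norm, whose square is $\int(c^2|\partial_xv_0|^2+|v_1|^2)\,dx$. This ignores an additive constant in $v_0$, which can be recovered by testing (1.1) against one fixed function. The *iteration count* is
$$
N(\omega)=\min\{n:\|\mathcal S^n\|\le1/2\}.
$$
A relative tolerance $2^{-k}$ is then reached within $kN(\omega)$ iterations.

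### 2.1. Travel Time Coordinates

Let $y=\int_0^xdx/c\in[0,\tau]$, write primes for $y$-derivatives, and put $g=\frac12\log c$. In terms of $\varphi=(p,r)=(w_t,c^2w_x)$ the unforced equation is $\varphi_t=A\varphi$, where
$$
A\varphi=(r'/c,\ cp'),\qquad \|\varphi\|^2=\int_0^\tau\big(c|p|^2+c^{-1}|r|^2\big)\,dy.
$$
The domain of $A$ consists of $H^1$ pairs with $r(0)=\gamma c_Lp(0)$ and $r(\tau)=-\gamma c_Rp(\tau)$. The operator $A$ is real and generates a contraction semigroup. We write $R(\lambda)=(i\lambda-A)^{-1}$.

With $X=(u,v)=(p,ir)$, the differential equation $A\varphi=i\lambda\varphi$ becomes
$$
X'=\lambda JHX,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad H=\begin{pmatrix}c&0\\0&1/c\end{pmatrix}. \tag{2.3}
$$
Its fundamental matrix $M(y,\lambda)$, with $M(0,\lambda)=I$, is entire in $\lambda$, is real for real $\lambda$, and has determinant one. We abbreviate $M(\lambda)=M(\tau,\lambda)$.

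### 2.2. The Filter Function

We have $\mathcal S=\mu(A/\omega)$, where
$$
\mu(z)=\frac1\pi\int_0^{2\pi}\Big(\cos t-\frac14\Big)e^{zt}\,dt.
$$
Direct integration gives $\mu(\pm i)=1$, $\mu'(\pm i)=\pi$, and $\mu(z)\to0$ as $|z|\to\infty$ in $\operatorname{Re}z\le0$. By [8, Lemma 2.2], for real $t$,
$$
1-C(|t|-1)^2\le|\mu(it)|\le1-C^{-1}\min\{(|t|-1)^2,1\}. \tag{2.4}
$$

We also use von Neumann's inequality [10, Section 7.1]. For functions $\psi$ holomorphic in $\operatorname{Re}z<0$ and continuous on its closure, including infinity, the map $\psi\mapsto\psi(A)$ is multiplicative and $\|\psi(A)\|\le\sup|\psi|$. In particular $\|\mathcal S\|\le1$.

Suppose $\lambda$ is real and $\|(A-i\lambda)\varphi\|\le\epsilon\|\varphi\|$. Duhamel's formula gives $\|e^{tA}\varphi-e^{i\lambda t}\varphi\|\le t\epsilon\|\varphi\|$. Integrating against the filter and telescoping, we get
$$
\|\mathcal S^n\varphi-\mu(i\lambda/\omega)^n\varphi\|\le Cn\epsilon\omega^{-1}\|\varphi\|. \tag{2.5}
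$$

## 3. Slow Convergence at Every High Frequency

The examples will be specified by an even function $g(y)$ on $[-4,4]$, with $|g|\le1$, that vanishes for $|y|\le1$ and $|y|\ge3$. We set $c=e^{2g}$ and $x=\int_{-4}^yc\,dy$. This change of variable is bi-Lipschitz, so it preserves Hölder classes. Dividing $x$ and $c$ by the same constant brings the domain to $(0,1)$ without changing the iteration.

### 3.1. Mirrors

Let $\theta\in(0,1/2)$. We call $I=[y_0,y_1]$ a *mirror* with frequency $\nu\ge3$ and strength $\kappa\in[1,\nu]$ if there are a real Lipschitz function $\tilde g$ and a number $\sigma$, $|\sigma|=1$, such that
$$
\rho(y):=\tilde g'(y)e^{-2i\nu y}-\sigma\kappa
$$
satisfies, for all intervals $I'\subset I$,
$$
\nu\|g-\tilde g\|_{L^\infty(I)}\le\theta\kappa,\qquad \|\rho\|_{L^\infty(I)}\le\nu^2,\qquad\Big|\int_{I'}\rho\,dy\Big|^2\le\frac{\theta\kappa|I'|}{\log\nu}. \tag{3.1}
$$
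Note that $\rho$ may be far larger than $\kappa$ pointwise. This will allow one interval to be a mirror for many frequencies.

**Lemma 3.1.** *There are absolute constants $\theta$ and $C$ with the following property. For each mirror there is a unit vector $X_0\in\mathbb R^2$ such that, for all real $\lambda$ with $|\lambda-\nu|\le\theta\kappa$, the solution of (2.3) with $X(y_0)=X_0$ satisfies*
$$
\max_I|X|\ge C^{-1}e^{\kappa|I|/3}.
$$

*Proof.* Put $d=g-\tilde g$, $U=e^{\tilde g}u$ and $V=e^{-\tilde g}v$. Then
$$
U'=\tilde g'U+\lambda e^{-2d}V,\qquad V'=-\tilde g'V-\lambda e^{2d}U. \tag{3.2}
$$
For real $X$, the function $\xi=\sigma^{-1/2}e^{-i\nu y}(U-iV)$ has modulus comparable to $|X|$ and solves
$$
\xi'=B\xi:=\kappa\bar\xi+\sigma^{-1}\rho\,\bar\xi+B_1\xi.
$$
Here $B_1$ is real-linear and $\|B_1\|\le|\lambda-\nu|+C\nu|d|\le C\theta\kappa$.

Let $\eta=1/100$ and consider a step of length $\eta/\kappa$ inside $I$. For small $\theta$, the integral of $B$ over a subinterval of length $2^{-k}\eta/\kappa$ has norm at most
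$$
x_k=2\eta2^{-k}+\min\big\{(\theta\eta2^{-k}/\log\nu)^{1/2},\ \nu^2\eta2^{-k}\big\}.
$$
Use the first entry of the minimum for $k\le\lceil4\log_2\nu\rceil$, which is at most $7\log\nu$, and the second for larger $k$. This gives
$$
\sum_{k\ge1}2^kx_k^2\le10\eta^2+14\theta\eta.
$$
By Lemma A.1 in Appendix A, one step maps $\xi$ to $\xi+\eta\bar\xi+E$, where
$$
|E|\le\big(20\eta^2+C\theta\eta+\sqrt{\theta\eta}\big)|\xi|\le\eta|\xi|/4
$$
once $\theta$ is small enough.

In the cone $|\operatorname{Im}\xi|\le\operatorname{Re}\xi$ we have $|E|\le(\eta/2)\operatorname{Re}\xi$. The new real part is then at least $(1+\eta/2)\operatorname{Re}\xi$, and the new imaginary part has modulus at most $(1-\eta/2)\operatorname{Re}\xi$. The cone is therefore preserved. Choose $X_0$ so that $\xi(y_0)>0$, a condition that does not involve $\lambda$. The lemma follows after $\lfloor\kappa|I|/\eta\rfloor$ steps, since $1+\eta/2\ge e^{\eta/3}$. ∎

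We fix this $\theta$ from now on.

### 3.2. A Cavity Between Two Mirrors

A mirror and its reflection confine a wave, and this wave can be made the initial error.

**Lemma 3.2.** *For each $m\ge1$ there are $C,\nu_0,\delta_0>0$ with the following property. Let $I\subset[-3,-1]$ be a mirror with $\nu\ge\nu_0$ and $\kappa|I|\ge3(m+5)\log\nu$. Suppose $\omega\in[\nu,2\nu]$ and $\lambda_0\in\mathbb R$ satisfy*
$$
|\lambda_0-\nu|+\pi\le\theta\kappa,\qquad\delta:=\frac{|\omega-\lambda_0|+\pi}{\omega}\le\delta_0.
$$
*Then there is a real, compactly supported $f\in L^2$ for which $e^0\ne0$ and*
$$
\|e^n\|\ge\big(e^{-Cn\delta^2}-\omega^{-m}\big)\|e^0\|,\qquad n\ge0.
$$

*Proof.* Consider $\mathcal LX=-H^{-1}JX'$ on $[y_0,0]$ with the boundary conditions $X(y_0)\in\mathbb CX_0$ and $v(0)=0$. It is self-adjoint in $L^2(H\,dy)$ and has compact resolvent. The function $X=\sin(\pi y)(\cos\lambda_0y,-\sin\lambda_0y)$ on $[-1,0]$, extended by zero, satisfies $\|(\mathcal L-\lambda_0)X\|=\pi\|X\|$. Hence $\mathcal L$ has an eigenvalue $\lambda$ with $|\lambda-\lambda_0|\le\pi$.

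Let $X=(u,v)$ now be the eigenfunction with $X(y_0)=X_0$, which is real. Extending $u$ evenly and $v$ oddly gives a solution of (2.3) on $[y_0,-y_0]$. By Lemma 3.1, $\max_I|X|\ge\nu^{m+5}/C$. By Gronwall's inequality, $|X|$ changes by at most a constant factor over a distance $1/\lambda$.

Choose an even cutoff $\chi$ that vanishes for $y\le y_0$ and equals one on $[y_0+1/\lambda,0]$. We take $\chi'=\psi/c$ with $\psi$ smooth, $|\psi|\le C\lambda$ and $|\psi'|\le C\lambda^2$. Define
$$
u_0=\chi u,\qquad r_0=cu_0'=\lambda\chi v+\psi u,\qquad\varphi=(i\lambda u_0,r_0).
$$
Then $\varphi$ is in the domain of $A$, and $(A-i\lambda)\varphi=(F,0)$ with
$$
F=r_0'/c+\lambda^2u_0=2\lambda\psi v/c^2+\psi'u/c.
$$
This function is $\mathcal O(\lambda^2)$ and is supported on a set of length $2/\lambda$. On the other hand $\|\varphi\|\ge C^{-1}\lambda^{1/2}\max_I|X|$, since for large $\nu_0$ the maximum is attained where $\chi=1$. Thus
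$$
\|(A-i\lambda)\varphi\|\le\epsilon\|\varphi\|,\qquad\epsilon=C\omega^{-m-4}. \tag{3.3}
$$

Take $f=F+(\omega^2-\lambda^2)u_0$. The solution of (1.1) is then $u_0$, so in the variables $(p,r)$ we have $e^0=(0,r_0)=\operatorname{Re}\varphi$. The vectors $\operatorname{Re}\varphi$ and $\operatorname{Im}\varphi$ are orthogonal, and integration by parts gives
$$
\big|\|\operatorname{Im}\varphi\|^2-\|\operatorname{Re}\varphi\|^2\big|=\Big|\int cFu_0\,dy\Big|\le\epsilon\|\varphi\|^2.
$$
Since $\mathcal S$ is real, the real part of (2.5) yields
$$
\|e^n\|\ge\big(|\mu(i\lambda/\omega)|^n-C(1+n)\epsilon\big)\|e^0\|.
$$
For small $\delta_0$, (2.4) gives $|\mu(i\lambda/\omega)|\ge e^{-C\delta^2}$, which proves the claim for $n\le\omega^3$. For larger $n$ the claimed lower bound is negative, because $\delta\ge\pi/\omega$. ∎

### 3.3. Construction of the Wave Speeds

We will use the Rudin–Shapiro signs $\varepsilon_j=\pm1$. For all $q\ge0$, $n\ge1$ and real $t$ they satisfy [2, Theorem 3]
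$$
\Big|\sum_{j=q}^{q+n-1}\varepsilon_je^{ijt}\Big|\le\sqrt{10n}. \tag{3.4}
$$

**Theorem 3.3.** *Let $0<s<3/4$ and $m\ge1$. There are an admissible $c\in C^s[0,1]$ and constants $C,\omega_0$ such that, for every $\omega\ge\omega_0$, some real, compactly supported $f\in L^2$ gives $e^0\neq0$ and*
$$
\|e^n\|\ge\big(e^{-Cn/\Phi_s(\omega)}-\omega^{-m}\big)\|e^0\|,\qquad n\ge0. \tag{3.5}
$$
*In particular $N(\omega)\ge\Phi_s(\omega)/(2C)$ for all large $\omega$. A single wave speed serves for all $s<1/2$ and all $m$. Moreover, every admissible wave speed has $N(\omega)\ge\omega/C$, which is the corresponding bound for $s\ge3/4$.*

*Proof. The case $s<1/2$.* We place mirrors side by side. For $j\ge j_0$ put
$$
\nu_j=j^2,\qquad\kappa_j=j\log^4j,
$$
and let $\ell_j$ be the smallest multiple of $\pi/\nu_j$ that is at least $1/(j\log^2j)$. If $j_0$ is large, non-overlapping intervals $I_j=[y_j,y_j+\ell_j]$ fit inside $[-3,-1]$. Set
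$$
g(y)=\frac{\kappa_j}{\nu_j}\sin2\nu_j(y-y_j)\quad\text{on }I_j,
$$
and $g=0$ on the rest of $[-4,0]$. The $C^s$ seminorm on $I_j$ is at most $C\kappa_j\nu_j^{s-1}$, which is bounded in $j$ for each $s<1/2$. Since $g$ vanishes at the ends of each $I_j$, we get $g\in C^s$.

Take $\tilde g=g$ and $\sigma=e^{-2i\nu_jy_j}$. Then $\rho=\bar\sigma\kappa_je^{-4i\nu_jy}$, and
$$
\Big|\int_{I'}\rho\,dy\Big|^2\le\kappa_j^2\min\{|I'|,1/\nu_j\}^2\le\kappa_j^2|I'|/\nu_j.
$$
So $I_j$ is a mirror for large $j$, and $\kappa_j\ell_j\ge\log^2j$. If $\nu_j\le\omega\le\nu_{j+1}$ and $j$ is large, then $|\omega-\nu_j|+\pi\le\theta\kappa_j$. Lemma 3.2 applies with $\lambda_0=\omega$ and $\delta=\pi/\omega$, and gives (3.5).

*The case $1/2\le s<3/4$.* Now we superpose all mirrors on the same interval. Let $K_0$ be a large constant, to be chosen below. For $k\ge k_0$ and $0\le j<n_k$ define
$$
\kappa_k=K_0k,\qquad n_k=\big\lfloor2^{(2-2s)k}/\kappa_k^2\big\rfloor,\qquad\nu_{k,j}=2^k(1+j/n_k).
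$$
We take $k_0\ge3$ so large that all $n_k\ge1$. The spacing $W_k=2^k/n_k$ of the frequencies at level $k$ satisfies
$$
\kappa_k^2\le W_k\le2\kappa_k^22^{(2s-1)k}. \tag{3.6}
$$
Put
$$
G_k(y)=\kappa_k\sum_{j=0}^{n_k-1}\varepsilon_j\frac{\sin2\nu_{k,j}y}{\nu_{k,j}}.
$$
By (3.4) and summation by parts, $\|G_k'\|_\infty\le C2^{(1-s)k}$ and $\|G_k\|_\infty\le C2^{-sk}$. Hence $G=\sum_{k\ge k_0}G_k$ belongs to $C^s$, and $|G|\le1$ for large $k_0$. On $[-4,0]$ let $g$ be $G$ times a smooth cutoff that is supported in $(-3,-1)$ and equals one on $I=[-5/2,-3/2]$.

We claim that, for large $k$, $I$ is a mirror of strength $\kappa_k$ for each $\nu=\nu_{k,j}$. Take $\tilde g=\sum_{l\le2k}G_l$ and $\sigma=\varepsilon_j$. Since $s\ge1/2$,
$$
\nu\|g-\tilde g\|_{L^\infty(I)}\le C,\qquad\|\rho\|_\infty\le C2^k+\kappa_k,
$$
so the first two conditions in (3.1) hold for large $k$. For the third, write
$$
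\rho(y)=\sum_{\nu'\ne\nu}b_{\nu'}e^{2i(\nu'-\nu)y},
$$
where $\nu'$ runs over the numbers $\pm\nu_{l,q}$ with $l\le2k$, and $b_{\nu'}=\varepsilon_q\kappa_l$. Let $P_t^\pm$ be the part of this sum with $0<\pm(\nu'-\nu)\le t$. We first show that
$$
\|P_t^\pm\|_\infty\le C\sqrt t,\qquad t>0, \tag{3.7}
$$
with an absolute constant.

The terms of $P_t^\pm$ from one level $l$ and one sign of $\nu'$ form a run of consecutive indices, say $n$ of them. By (3.6), each of their frequencies is at distance at least $\kappa_l^2/4$ from all other frequencies, including $\nu$. Together with $n\le n_l$, this gives $n\kappa_l^2\le\min\{4t,2^l\}$. By (3.4) the run contributes at most $C\min\{t,2^l\}^{1/2}$. The levels with $2^l\le t$ form a geometric sum. Among the intervals $\pm[2^l,2^{l+1})$ with $2^l>t$, at most two meet a given interval of length $t$. This proves (3.7).

Given $I'$, let $t_0=1/|I'|$. By (3.7), the terms with $|\nu'-\nu|\le t_0$ contribute at most $C|I'|^{1/2}$ to $\int_{I'}\rho$. The remaining terms have the primitive
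$$
\frac1{2i}\sum_\pm\pm\int_{t_0}^\infty\big(P_t^\pm(y)-P_{t_0}^\pm(y)\big)\frac{dt}{t^2},
$$
which is also bounded by $C|I'|^{1/2}$. Hence $|\int_{I'}\rho|^2\le C_1|I'|$ with $C_1$ absolute. Since $\log\nu\le k$, the choice
$$
K_0=\max\{C_1/\theta,\ 3(m+5)\}
$$
proves the claim and gives $\kappa_k|I|\ge3(m+5)\log\nu$.

For large $\omega$, let $\lambda_0=\nu$ be the largest $\nu_{k,j}\le\omega$. By (3.6),
$$
\delta\le(W_k+\pi)/\omega\le C\omega^{2s-2}\log^2\omega=C\Phi_s(\omega)^{-1/2}.
$$
Lemma 3.2 again gives (3.5).

*The linear bound.* For any admissible $c$, take $\varphi=\chi(y)e^{i\omega y}(1,c_L)$, where $\chi$ is a fixed smooth bump supported where $c=c_L$. Then $\|(A-i\omega)\varphi\|\le C\|\varphi\|$, and (2.5) gives $\|\mathcal S^n\|\ge1-Cn/\omega$. ∎

**Remark 3.4.** Changing the filter does not help. The proof applies to any fixed real integrable kernel, supported on a fixed number of periods, for which $\mu(i)=1$ and $|\mu(it)|\le1$. Indeed $|\mu(it)|^2$ is then smooth with a maximum at $t=1$, so the lower bound in (2.4) still holds.

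## 4. Convergence at Most Frequencies

We now show that no wave speed of the same smoothness is worse than these examples. The first step reduces the iteration count to a resolvent bound on a window around $\omega$. The proof is in Appendix B.

**Lemma 4.1.** *Let $0<W\le\omega$, and suppose $\|R(\lambda)\|\le Q$ for all real $\lambda$ with $|\lambda-\omega|\le W$. Then, with an absolute constant,*
$$
N(\omega)\le C\big(\omega Q+\omega^2/W^2\big).
$$

### 4.1. Bounds for the Transfer Matrix

**Lemma 4.2.** *For admissible $c$ and real $\lambda$, the resolvent exists and*
$$
\|R(\lambda)\|\le C\max_{|z-\lambda|\le1}\|M(z)\|^2.
$$

*Proof.* The resolvent equation has the form $X'=\lambda JHX+F$, where $\|F\|_{L^2}$ is comparable to the norm of the right-hand side. The boundary conditions say that $X(0)$ is a multiple of $X_L=(1,i\gamma c_L)$ and that $b(X(\tau))=0$, where $b(X)=v+i\gamma c_Ru$. We have
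$$
|b(X)|^2=|v|^2+\gamma^2c_R^2|u|^2+2\gamma c_R\operatorname{Im}(\bar uv).
$$
The real matrix $M(\lambda)$ has determinant one and so preserves $\operatorname{Im}(\bar uv)$, which is positive for $X_L$. Therefore
$$
|b(M(\lambda)X_L)|\ge C^{-1}|M(\lambda)X_L|\ge C^{-2}\|M(\lambda)\|. \tag{4.1}
$$
By variation of constants,
$$
X(y)=M(y,\lambda)\Big(\alpha X_L+\int_0^yM(t,\lambda)^{-1}F(t)\,dt\Big).
$$
By (4.1), the right boundary condition determines $\alpha$, and $|\alpha|\le C\int_0^\tau|M^{-1}F|\,dt$. Since $\|M^{-1}\|=\|M\|$, it follows that
$$
\|R(\lambda)\|\le C\int_0^\tau\|M(y,\lambda)\|^2dy.
$$
Finally, (2.3) gives $(M^TJ\partial_\lambda M)'=-M^THM$. The last integral is thus at most $C\|M(\lambda)\|\|\partial_\lambda M(\lambda)\|$, and Cauchy's estimate finishes the proof. ∎

The smoothness of $c$ enters only through the next lemma.

**Lemma 4.3.** *Let $c$ be admissible with smoothness $s$. There is a continuous $h\ge0$ on $\mathbb C$ such that*
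$$
\log\|M(z)\|\le C+\tau|\operatorname{Im}z|+h(z), \tag{4.2}
$$
*and, for all large $\Lambda$ and $|t|\le\Lambda$,*
$$
\int_{-4\Lambda}^{4\Lambda}h(\lambda+it)\,d\lambda\le C\Lambda^{2-2s}. \tag{4.3}
$$

*Proof.* Since $M(\bar z)=\overline{M(z)}$, it suffices to consider $\operatorname{Im}z\ge0$ and put $h(\bar z)=h(z)$. At the endpoints introduce the amplitudes $\zeta_\pm=\frac12(c^{1/2}u\pm ic^{-1/2}v)$. Let $(a_{jk})$ be the matrix taking $(\zeta_+,\zeta_-)(0)$ to $(\zeta_+,\zeta_-)(\tau)$, and write $a=a_{11}$. This matrix has determinant one and norm comparable to $\|M(z)\|$.

The flux $\Psi=-\operatorname{Im}(\bar uv)$ equals $|\zeta_+|^2-|\zeta_-|^2$ at the endpoints and satisfies
$$
\Psi'=\operatorname{Im}z\,\big(c|u|^2+|v|^2/c\big)\ge2\operatorname{Im}z\,|\Psi|.
$$
The initial amplitudes $(1,0)$ give $|a|^2-|a_{21}|^2\ge e^{2\tau\operatorname{Im}z}$. The initial amplitudes $(-a_{12}/a,1)$ give $\Psi(0)\le\Psi(\tau)\le0$, so $|a_{12}|\le|a|$. The determinant then gives $|a_{22}|\le2|a|$. Consequently
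$$
h(z)=\log|a(z)|-\tau\operatorname{Im}z
$$
is nonnegative, harmonic in the upper half-plane, continuous up to the real axis, and satisfies (4.2).

Next we estimate $h(iY)$ for large $Y$. Let $\tilde g$ be the mollification of $g$ in $x$ at scale $1/Y$, and put $d=g-\tilde g$. Then $d$ is bounded and vanishes at the endpoints, and (2.1) gives
$$
\|d\|_{L^2}\le CY^{-s},\qquad\|\tilde g'\|_{L^2}\le CY^{1-s}.
$$
For the solution with $z=iY$ and initial amplitudes $(1,0)$, set $U=e^{\tilde g}u$ and $V=ie^{-\tilde g}v$. These functions are real and solve
$$
U'=\tilde g'U+Ye^{-2d}V,\qquad V'=-\tilde g'V+Ye^{2d}U,\qquad U(0)=V(0)=1.
$$
Hence $E=U^2+V^2$ satisfies
$$
\tfrac12E'=\tilde g'(U-V)(U+V)+Y\cosh(2d)\big(E-(U-V)^2\big)\le\Big(Y\cosh2d+\frac{(\tilde g')^2}{2Y}\Big)E.
$$
Since $a(iY)=(U+V)(\tau)/2$, we have $|a(iY)|^2\le E(\tau)/E(0)$. Therefore
$$
h(iY)\le Y\int_0^\tau(\cosh2d-1)\,dy+\frac{\|\tilde g'\|_{L^2}^2}{2Y}\le CY^{1-2s}.
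$$
A nonnegative harmonic function in a half-plane dominates the Poisson integral of its boundary values. For $0\le t\le\Lambda$ this gives
$$
\frac1\pi\int_{\mathbb R}\frac{\Lambda\,h(\lambda+it)}{\lambda^2+\Lambda^2}\,d\lambda\le h(i(\Lambda+t))\le C\Lambda^{1-2s},
$$
which implies (4.3). ∎

### 4.2. Counting the Slow Frequencies

**Lemma 4.4.** *Let $c$ be admissible with smoothness $s$. There are $C,L_0$ such that, for large $\Lambda$ and $L_0\le L\le2\tau\Lambda$, the set*
$$
\mathcal B=\{\lambda\in[0,3\Lambda]:\|R(\lambda)\|>e^{3L}\}
$$
*is covered by at most $C\Lambda^{2-2s}/L^2$ intervals of length $CL$.*

*Proof.* Put $Y=L/(4\tau)$, and take $L_0$ large enough that $Y\ge1$. Let $\lambda\in\mathcal B$. If $L_0$ is large, Lemma 4.2 provides $z$ with $|z-\lambda|\le1$ and $\log\|M(z)\|\ge L$. The disk of radius $Y$ about $z$ lies in the square $D_\lambda$ with center $\lambda$ and side $4Y$. Since $\log\|M\|$ is subharmonic, (4.2) gives
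$$
L\le C+\frac L2+\frac1{\pi Y^2}\iint_{D_\lambda}h.
$$
So $\iint_{D_\lambda}h\ge L^3/C$, again for large $L_0$.

Choose a maximal subset of $\mathcal B$ whose points are more than $4Y$ apart. Their squares are disjoint and lie in the rectangle $|\operatorname{Re}z|\le4\Lambda$, $|\operatorname{Im}z|\le2Y$. By (4.3) the integral of $h$ over this rectangle is at most $CL\Lambda^{2-2s}$. There are thus at most $C\Lambda^{2-2s}/L^2$ points, and their $4Y$-neighborhoods cover $\mathcal B$. ∎

We can now prove the upper bound. Here $|\cdot|$ denotes outer Lebesgue measure.

**Theorem 4.5.** *Let $c$ be admissible with smoothness $s\in[0,1]$. There is a constant $C$ such that, for every $K\ge C$,*
$$
\limsup_{\Lambda\to\infty}\frac1\Lambda\big|\{\omega\in[\Lambda,2\Lambda]:N(\omega)>K\Phi_s(\omega)\}\big|\le\frac C{\sqrt K}. \tag{4.4}
$$
*If $s>3/4$, the left-hand side is zero.*

*Proof.* First let $s\ge1/2$. Put
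$$
W=\frac{C_2\Lambda}{\sqrt{K\Phi_s(\Lambda)}},\qquad L=\begin{cases}\frac16(3-4s)\log\Lambda,&s<3/4,\\ L_0,&s\ge3/4.\end{cases}
$$
For fixed $K$ and large $\Lambda$ we have $L_0\le L\le W\le\Lambda$. Take $Q=e^{3L}$. If $C_2$ is a large constant and $K\ge C$, the bound in Lemma 4.1 is at most $K\Phi_s(\omega)$ for all $\omega\in[\Lambda,2\Lambda]$, once $\Lambda$ is large.

Every frequency counted in (4.4) is therefore within distance $W$ of $\mathcal B$. By Lemma 4.4 these frequencies have measure at most
$$
C\Lambda^{2-2s}L^{-2}W\le\begin{cases}CK^{-1/2}\Lambda,&1/2\le s<3/4,\\ CK^{-1/2}\Lambda^{5/2-2s},&3/4\le s\le1.\end{cases}
$$

For $s<1/2$ we use the extension of [8, Section 2.2 and Appendix B]. Attach homogeneous pieces with speeds $\gamma c_L$ and $\gamma c_R$, each of travel time $2\pi$, and impose Neumann conditions at the new ends. Extend $(p,r)$ by zero. For $t\le2\pi$ the waves at the junctions are purely outgoing, which is exactly the impedance condition.

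For $\omega\ge1$, $\mathcal S$ is thus a compression of the WaveHoltz operator of an energy conserving problem that does not depend on $\omega$. If $\tilde\lambda_j\ge0$ are its eigenfrequencies, then $\|\mathcal S\|\le\sup_j|\mu(i\tilde\lambda_j/\omega)|$. By (2.4), $N(\omega)\le K\omega^2$ unless $\omega$ is within $C/\sqrt K$ of some $\tilde\lambda_j$. By the min-max principle there are $\mathcal O(\Lambda)$ eigenfrequencies below $3\Lambda$, and (4.4) follows. ∎

**Remark 4.6.** The exceptional frequencies cannot be omitted in general. In the examples of Section 3, take $\omega$ equal to the eigenvalue $\lambda$ in Lemma 3.2. Then (2.5) and (3.3) give $N(\omega)\ge\omega^m$ for large $\omega$.

## 5. Krylov Acceleration

The fixed point solves a linear system with the operator $\mathcal A=I-\mathcal S$. We apply GMRES to this system in the energy inner product, without restarts and in exact arithmetic. The lower bounds of Section 3 that exceed order $\omega$ then disappear.

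**Theorem 5.1.** *Let $c$ be admissible and $\omega\ge1$. The GMRES errors satisfy*
$$
\|e^n\|\le(C\omega/n)^n\|e^0\|,\qquad n\ge\omega,
$$
*where $C$ depends only on $c_{\min}$, $c_{\max}$ and $\gamma$.*

*Proof.* Let $V_n(B)$ be the largest factor by which an operator $B$ expands $n$-dimensional volumes. It is submultiplicative and at most $\prod_{k\le n}s_k(B)$, where the $s_k$ are the approximation numbers. The residuals satisfy Moret's bound [14],
$$
\|r^n\|\le V_n(\mathcal S)V_n(\mathcal A^{-1})\|r^0\|. \tag{5.1}
$$
Indeed, unless GMRES has terminated,
$$
\|r^n\|=\frac{\operatorname{vol}(r^0,\mathcal Sr^0,\dots,\mathcal S^nr^0)}{\operatorname{vol}(\mathcal Ar^0,\dots,\mathcal A^nr^0)}.
$$
Let $\mathcal V$ be the common volume of $(r^0,\dots,\mathcal S^{n-1}r^0)$ and $(r^0,\dots,\mathcal A^{n-1}r^0)$. The numerator is at most $\|r^0\|V_n(\mathcal S)\mathcal V$, and the denominator is at least $\mathcal V/V_n(\mathcal A^{-1})$.

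Integration by parts in (2.2) gives $\|A\mathcal S\|\le C\omega$. So $\mathcal S$ maps $L^2$ to $H^1$ with norm at most $C\omega$. Hence $s_k(\mathcal S)\le C\omega/k$ and $V_n(\mathcal S)\le(C\omega/n)^n$.

By (B.1) below with $\zeta=1$, the operator $\mathcal A^{-1}$ is the product of a uniformly bounded operator and the two complex conjugate operators
$$
B_\pm=I+(1\mp i)\omega R(\pm\omega).
$$
To estimate $B_+$, divide $[0,\tau]$ into $q=\lceil\omega\rceil$ equal cells. The propagators of (2.3) within a cell are uniformly bounded. Write the resolvent equation as $X'=\omega JHX+F$. Its nodal values solve the two boundary conditions and
$$
X_j-M_jX_{j-1}=b_j,\qquad 1\le j\le q,
$$
where $\|M_j\|\le C$ and $\sum|b_j|^2\le C\|F\|^2/q$. The matrix $\mathcal M$ of this system has size $2q+2$ and bounded norm. Elimination and (4.1) give $|\det\mathcal M|=|b(M(\omega)X_L)|\ge1/C$.

On each cell, $X$ is the sum of the propagated nodal value and an integral of $F$. Over the whole interval, these two parts have $L^2$ norms at most $Cq^{-1/2}(\sum|X_j|^2)^{1/2}$ and $C\|F\|/q$. Thus $B_+=D_0+D_1\mathcal M^{-1}D_2$ with $\|D_j\|\le C$, and
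$$
V_n(B_\pm)\le C^n\prod_{k=1}^{2q+2}\big(1+s_k(\mathcal M)^{-1}\big)=C^n\frac{\prod_k(1+s_k(\mathcal M))}{|\det\mathcal M|}\le C^{n+\omega}.
$$
Hence $V_n(\mathcal A^{-1})\le C^{n+\omega}$, and in particular $\|\mathcal A^{-1}\|\le C^{1+\omega}$. The theorem follows from (5.1), since $\|e^n\|\le\|\mathcal A^{-1}\|\|r^n\|$ and $\|r^0\|\le2\|e^0\|$. ∎

## 6. Summary and Future Work

We have determined the worst order, including the logarithmic factor, of the WaveHoltz iteration count at typical frequencies for the one-dimensional impedance problem with an admissible wave speed of smoothness $s$. Below half a derivative, absorbing boundaries may give no improvement over the energy conserving rate. From three quarters of a derivative onward, the count is linear at most frequencies. Unrestarted GMRES in exact arithmetic needs $\mathcal O(\omega)$ iterations in all cases.

Our analysis is for the continuous problem and relies on $2\times2$ transfer matrices. We do not know the corresponding exponents in higher dimensions, nor how much Krylov storage is needed to recover a linear count.

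## Appendix A. An Estimate for Propagators

The following is a dyadic form of an argument going back to Young [19].

**Lemma A.1.** *Let $B$ be a bounded measurable matrix function on an interval $I$. Suppose $\|\int_{I'}B\|\le x_k$ for each dyadic subinterval $I'$ of length $2^{-k}|I|$, and that*
$$
0<\Sigma:=\sum_{k\ge1}2^kx_k^2\le1/4.
$$
*Then the propagator of $\xi'=B\xi$ across $I$ differs from $\mathrm{Id}+\int_IB$ by at most $2\Sigma$.*

*Proof.* Write the propagator across $I'$ as $\mathrm{Id}+Z_{I'}+E_{I'}$, with $Z_{I'}=\int_{I'}B$. If $I_1$ and $I_2$ are the left and right halves of $I'$, then
$$
E_{I'}=E_{I_1}+E_{I_2}+(Z_{I_2}+E_{I_2})(Z_{I_1}+E_{I_1}).
$$
Let $\epsilon_k=2^k\max\|E_{I'}\|$, with the maximum over dyadic intervals of length $2^{-k}|I|$. We obtain
$$
\epsilon_k\le\epsilon_{k+1}+2^{k+1}x_{k+1}^2+2^{-k-1}\epsilon_{k+1}^2.
$$
Since $B$ is bounded, $\epsilon_k\to0$. Summing gives $\epsilon_k\le\Sigma+\sum_{j>k}2^{-j}\epsilon_j^2$. The bound $\epsilon_k\le2\Sigma$ holds for large $k$. If it holds for all $j>k$, then $\epsilon_k\le\Sigma+4\Sigma^2\le2\Sigma$. By downward induction it holds for $k=0$. ∎

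## Appendix B. Proof of Lemma 4.1

Replacing $A$ by $A/\omega$, we may assume $\omega=1$. Put $\Gamma=Q+W^{-2}\ge1$. We first show that $\|(\zeta-\mathcal S)^{-1}\|\le C\Gamma$ whenever $|\zeta|=1$.

By (2.4) and the maximum principle, $|\mu|<1$ in the closed left half-plane except at $\pm i$. Since $\mu$ also vanishes at infinity, $|\mu|$ stays away from one outside any fixed disks about $\pm i$. If $\zeta$ lies outside a fixed neighborhood of $1$, then $1/(\zeta-\mu)$ is uniformly bounded, and von Neumann's inequality gives the claim.

Fix small disks about $\pm i$ on which $|\mu'-\pi|\le1$. For $\zeta$ near $1$ they contain roots $z_\pm$ of $\mu=\zeta$, and $|\zeta-\mu(z)|\ge(\pi-1)|z-z_\pm|$ on the respective disks. It follows that
$$
\psi_\zeta(z)=\frac{(z-z_+)(z-z_-)}{(z-1)^2(\zeta-\mu(z))}
$$
is holomorphic and bounded on the closed left half-plane, uniformly in $\zeta$, with a limit at infinity.

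Write $z_+=a+it$. Then $a\ge0$. Moreover $1\le|\mu(it)|+Ca$, so (2.4) gives $a\ge(t-1)^2/C$. If $|t-1|>W$, this implies $\|(z_+-A)^{-1}\|\le1/a\le CW^{-2}$. If $|t-1|\le W$, dissipativity gives $\|(a+it-A)\varphi\|\ge\|(it-A)\varphi\|$, so $\|(z_+-A)^{-1}\|\le Q$. The same bounds hold at $z_-$, because $A$ is real. Hence
$$
(\zeta-\mathcal S)^{-1}=\psi_\zeta(A)\prod_\pm(A-1)(A-z_\pm)^{-1}. \tag{B.1}
$$
Since $|z_+-z_-|\ge1$, partial fractions express the product as $I+\sum_\pm\alpha_\pm(A-z_\pm)^{-1}$ with $|\alpha_\pm|\le C$. This proves the claim.

To pass to powers of $\mathcal S$ we use a discrete version of the weighted argument of Helffer and Sjöstrand [11]. For $n\ge2$, put $\varphi_j=\min\{j,n-j\}\mathcal S^j\varphi$ when $0\le j\le n$, and $\varphi_j=0$ otherwise. Then $\|\varphi_{j+1}-\mathcal S\varphi_j\|\le\|\varphi\|$ for $0\le j<n$, and this difference vanishes for all other $j$. Also
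$$
(\zeta-\mathcal S)\sum_j\varphi_j\zeta^{-j}=\sum_j(\varphi_{j+1}-\mathcal S\varphi_j)\zeta^{-j}.
$$
Parseval's identity on the unit circle and $\|\mathcal S\|\le1$ now give
$$
\frac{n^3}{16}\|\mathcal S^n\varphi\|^2\le\sum_j\|\varphi_j\|^2\le C\Gamma^2n\|\varphi\|^2.
$$
Thus $\|\mathcal S^n\|\le C\Gamma/n$, and $N\le C\Gamma$. ∎
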